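# Sparse orthonormal modes for finite-range Hamiltonians without a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed modes are computed by minimizing a trace plus an $\ell_1$ penalty over the Stiefel manifold. We determine how sparse and how accurate orthonormal modes can be when no spectral gap is assumed. Consider any real symmetric matrix of bounded norm and finite range on $n$ sites of bounded density in dimension $d$. For every number of modes and every length $R\ge2$, there are exactly orthonormal modes with supports of diameter $O(R)$, energy error $\tilde O(nR^{-2})$ and $\tilde O(nR^{d-1})$ nonzero entries in total. No periodicity is needed. The proof is nonconstructive and uses Lin's theorem on almost commuting matrices. The bounds are optimal in the worst case over this class, up to logarithmic factors. Consequently, for a small penalty weight $\mu$, the worst-case excess per site of the optimal compressed modes objective over the ground state energy is $\mu^{\min\{1,4/(d+2)\}}$, again up to logarithmic factors.

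*Keywords:* compressed modes; Stiefel manifold; nonsmooth optimization; localized orbitals; almost commuting matrices.

## 1. Introduction

A main application of nonsmooth optimization on manifolds is the compressed modes (CMs) problem of Ozoliņš *et al.* (2013),
$$
\min_X\ F(X):=\operatorname{tr}(X^THX)+\mu\|X\|_1\quad\text{s.t. } X\in\mathrm{St}(n,r):=\{X\in\mathbb R^{n\times r}:X^TX=I\}. \tag{1.1}
$$
Here $H$ is a discrete Hamiltonian. The aim is to replace its lowest $r$ eigenvectors by sparse orthonormal vectors, at little cost in energy. Let $E_r$ be the sum of the lowest $r$ eigenvalues. The cost is
$$
\Delta(X):=\operatorname{tr}(X^THX)-E_r\ge0 .
$$

Deng & Peng (2023) proposed a manifold inexact augmented Lagrangian method, proved that its cluster points are KKT points, and used (1.1) as their first test problem. Such a theorem does not say whether the Stiefel manifold contains a point that is both sparse and accurate. The usual localization theory does not say so either. It needs a spectral gap at the Fermi level, and the free-electron Hamiltonian in their tests has no gap as the system grows.

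This paper answers the question for real Hamiltonians of bounded norm and finite range, on sites of bounded density in dimension $d$. Our contributions are as follows.

(1) For every such $H$, every $r$ and every power of two $R\ge2$, there is $X\in\mathrm{St}(n,r)$ whose columns have supports of diameter less than $2R$, with
$$
\Delta(X)=\tilde O(nR^{-2}),\qquad \|X\|_0=\tilde O(nR^{d-1}),\qquad \|X\|_1=\tilde O\big(nR^{\max\{0,\,d/2-1\}}\big)
$$
(Theorem 5.3). Cutting the system into boxes gives only $O(nR^{-1})$, $O(nR^d)$ and $O(nR^{d/2})$. In three dimensions, the storage per site for an error $t$ per site drops from $t^{-3}$ to $t^{-1}$, up to logarithms.

(2) All these exponents are optimal over the class (Theorem 6.2). On the same hard instances, a density matrix of this accuracy needs $nR^d$ nonzero entries, up to logarithms. So the nonconvex Stiefel formulation can be polynomially sparser than the convex formulation by density matrices.

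(3) We obtain the worst-case order of $(\min F-E_r)/n$ as $\mu\to0$, up to logarithms (Corollary 6.3). It is $\mu$ for $d\le2$ and $\mu^{4/(d+2)}$ for $d\ge3$. This gives a consistency rate for global minimizers of (1.1) that is independent of the size of the system.

Three restrictions should be kept in mind. The construction is an existence proof, and no running time is claimed. The hard instances depend on $R$, and for $d\ge2$ they are hopping matrices, not Schrödinger operators. For minimizers of (1.1) we bound the energy error and the $\ell_1$ norm, but not the number of nonzero entries.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ the Frobenius norm. $\|\cdot\|_1$ is the entrywise $\ell_1$ norm, and $\|\cdot\|_0$ counts nonzero entries. We write $[A,B]=AB-BA$. Projectors are orthogonal. $P_{\mathcal V}$ projects onto a subspace $\mathcal V$, $1_B$ onto the coordinates in a set $B$, and $1(A>\theta)$ onto a spectral subspace. The *pinching* of a matrix with respect to an orthogonal decomposition is its block diagonal part. Constants $c,C>0$ depend only on $d$ and the density bound $b$ of Definition 3.1. The symbol $\tilde O$ hides powers of $\log R$.

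*Organization:* Section 2 reviews earlier work and Section 3 collects tools. Section 4 describes the construction, and Section 5 bounds its error and sparsity. Section 6 treats the hard instances and problem (1.1). Section 7 concludes.

## 2. Related works

### 2.1 *Compressed modes and their solvers*

Solvers for (1.1) include splitting methods (Lai & Osher, 2014; Deng *et al.*, 2025), manifold proximal gradient methods (Chen *et al.*, 2020) and augmented Lagrangian methods (Deng & Peng, 2023). Their guarantees concern stationarity.

On the model itself, Barekat (2014) proved consistency as the penalty vanishes for a fixed system. His comparison with eigenvectors gives $\min F-E_r\le\mu r\sqrt n$, which is not uniform per site. Lai *et al.* (2015) proposed a convex variant for the density matrix. Lu & Thicke (2017) studied a variant without the orthogonality constraint.

### 2.2 *Localization with and without a gap*

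With a gap, or at positive temperature, the density matrix decays exponentially (Benzi *et al.*, 2013). For periodic metals, Cornean *et al.* (2019) construct localized Wannier functions under generic conditions, but these span more than the occupied space. Haegeman *et al.* (2018) give rigorous wavelet approximations for particular translation-invariant gapless models.

The IMS localization formula (Cycon *et al.*, 1987) gives a *mixed* state $0\preceq T\preceq I$ of range $R$ with error $O(nR^{-2})$. The difficulty is to obtain a projector of prescribed rank with a local orthonormal basis.

We borrow several ideas.

- The hierarchical elimination in Lemma 5.2 follows the numerical scheme of Fishman & White (2015).
- Rank bounds from rational approximation (Newman, 1964) were used for banded matrices by Kressner & Šušnjara (2017).
- Lemma 4.2 is the known form of Lin's theorem for block tridiagonal matrices (Davidson, 1985; Hastings, 2009). Hastings & Loring (2010) relate almost commuting matrices to Wannier functions of gapped systems.
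- The splitting of a local projector at the end of Proposition 4.3 is in the spirit of Kitaev (2006).
- The map in Lemma 4.1 is a retraction onto a skeleton, as in Federer & Fleming (1960).
- The hard instances use the clock Hamiltonian of Feynman (1986).

To our knowledge, the rounding in Proposition 4.3 and the resulting bounds are new.

## 3. Preliminaries

**Definition 3.1.** A *local Hamiltonian* is a real symmetric $n\times n$ matrix $H$ together with a cell $u(i)\in\mathbb Z^d$ for each site $i\in\{1,\dots,n\}$, such that

- $\|H\|\le1$;
- each cell holds at most $b$ sites;
- $H_{ij}=0$ unless $|u(i)-u(j)|_\infty\le1$.

We write $i\sim j$ when $|u(i)-u(j)|_\infty\le1$. Diameters are measured between cells in this norm.

Any finite range is covered by merging cells. Periodic boundary conditions are covered by folding each coordinate in half, which multiplies $b$ by $2^d$.

**Lemma 3.2** (Lin, 1997; real case by Loring & Sørensen, 2016). *For every $\eta>0$ there is $\eta'>0$ with the following property. Any two real symmetric contractions of any order whose commutator has norm at most $\eta'$ are within $\eta$, in norm, of two commuting real symmetric matrices.*

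**Lemma 3.3.** *Let $H$ be a local Hamiltonian and $R\ge2$. There is a diagonal matrix $0\preceq V\preceq R^{-2}I$ such that every interval of length $2R^{-6}$ contains at most $1+Cn/R$ eigenvalues of $H+V$.*

*Proof.* Take the entries of $V$ independent and uniform in $[0,R^{-2}]$. Let $N_I$ count the eigenvalues in an interval $I$. The estimate of Minami (1996), in the form valid for any symmetric $H$ (Combes *et al.*, 2009), states that $\mathbb E\,N_I(N_I-1)\le C(nR^2|I|)^2$. Choose $O(R^6)$ intervals of length $4R^{-6}$ such that each subinterval of $[-2,2]$ of length $2R^{-6}$ lies in one of them. The sum of $N_I(N_I-1)$ over these intervals has expectation at most $Cn^2R^{-2}$. □

**Lemma 3.4.** (a) *For $0<\varepsilon\le1/4$ there is a rational function $f:\mathbb R\to[0,1]$ of degree at most $C\log^2(1/\varepsilon)$ with $f(-x)=1-f(x)$ and $f\le\varepsilon$ on $[\varepsilon,3]$.*

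(b) *The polynomial $p_k(x)=\sum_{i>k}\binom{2k+1}{i}x^i(1-x)^{2k+1-i}$ increases from $0$ to $1$ on $[0,1]$. It satisfies $p_k(1-x)=1-p_k(x)$ and $p_k(x)\le2x$. For $x\le1/2$ it satisfies $p_k(x)\le(4x(1-x))^k$.*

*Proof.* (a) Let $k=\lceil\log_2(3/\varepsilon)\rceil$ and $q(x)=\prod_{i=0}^k(x+3\cdot2^{-i})^k$. Put $f(x)=q(-x)^2/(q(x)^2+q(-x)^2)$. For $x\in[\varepsilon,3]$, each ratio $|3\cdot2^{-i}-x|/(3\cdot2^{-i}+x)$ is at most $1$, and one of them is at most $1/3$. Thus $f(x)\le9^{-k}$.

(b) The value $p_k(x)$ is the probability that a binomial variable with parameters $2k+1$ and $x$ exceeds $k$. Markov's inequality gives $p_k(x)\le2x$. For $x\le1/2$ each monomial is at most $x^k(1-x)^k$, and the coefficients sum to $4^k$. □

We also use an elementary rank bound. If $h$ is a rational function with no pole on the spectrum of a symmetric matrix $A$, then for every matrix $Q$,
$$
\operatorname{rank}[h(A),Q]\le2\deg h\cdot\operatorname{rank}[A,Q]. \tag{3.1}
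$$
Indeed, for a polynomial $g$ the range of $[g(A),Q]$ lies in $\sum_{i<\deg g}A^i\operatorname{Ran}[A,Q]$. For a quotient, use the product rule and $[G^{-1},Q]=-G^{-1}[G,Q]G^{-1}$.

## 4. The construction

### 4.1 *Outline*

Fix $R=2^J\ge2$ and put $\Lambda=\log R$.

---

**Algorithm 1** Sparse orthonormal modes

1. Build a partition of unity with small gradients, indexed by the nodes of a graph, such that at most two of its functions are nonzero at any site.
2. Localize a rational approximation of the ground state with this partition. This gives a mixed state $Z$ with energy error $\tilde O(nR^{-2})$.
3. On dyadic pieces of increasing size, remove the vectors that $Z$ almost fills or almost leaves empty.
4. Round what remains of $Z$ to a projector with a local orthonormal basis.
5. Output the filled vectors of step 3 and the basis of step 4.

---

Lemma 3.2 concerns only two matrices. In step 4, one is the state and the other is a position. This is why step 1 must make the geometry one-dimensional.

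### 4.2 *A partition of unity over a graph*

Join the centres of face-adjacent unit cubes $v+[0,1]^d$, $v\in\mathbb Z^d$, by straight *edges*. Divide each edge into $M$ equal *links*, with $M$ even, and call the result $\mathbb G_M$. The endpoints of links are *nodes*. The links inside one cube form a *star*. Two links that share a node are at distance one.

Given a shift $a\in\{0,\dots,R-1\}^d$, place site $i$ at
$$
x^i=R^{-1}\big(u(i)-a+\tfrac12(1,\dots,1)\big).
$$
The sites in one unit cube form a *tile*. A tile occupies at most $R^d$ cells.

**Lemma 4.1.** *There are a shift $a$, an assignment of each site to a link in the star of its tile, and numbers $\psi_z(i)\in[0,1]$ indexed by nodes $z$, with the following properties.*

(a) *$\sum_z\psi_z(i)^2=1$, and $\psi_z(i)=0$ unless $z$ is an endpoint of the link of $i$.*

(b) *The numbers $g_{ij}=(\sum_z|\psi_z(i)-\psi_z(j)|^2)^{1/2}$ satisfy*
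$$
\sum_{i\sim j}g_{ij}\le CnM/R,\qquad\sum_{i\sim j}g_{ij}^2\le CnM^2\Lambda/R^2 .
$$

(c) *Call the set of sites assigned to one link a sector. For $0\le j\le J$, a level-$j$ piece is the intersection of a sector with a dyadic subcube of its tile of side $2^j$ cells. Let $b_j$ count the sites that have a neighbour in another level-$j$ piece. Then $\sum_{j=0}^J2^jb_j\le CnM\Lambda$.*

*Proof.* For $x\in\mathbb R^d$, let $s_1(x)\le s_2(x)$ be the two smallest of the numbers $\operatorname{dist}(x_k,\mathbb Z)$. If $d=1$, put $s_2=1/2$. Where $s_2>0$, define
$$
\Phi(x)=o+\tfrac12\big(1-s_1(x)/s_2(x)\big)\,\mathbf n\ \in\mathbb G_M .
$$
Here $o$ is the centre of a cube containing $x$, and $\mathbf n$ is the outer normal of its nearest face.

If the nearest face is not unique, then $\Phi(x)=o$. If $x$ lies on a face, both adjacent cubes give the centre of that face. So $\Phi$ is well defined and continuous. Its local Lipschitz constant for the path length on $\mathbb G_M$ is at most $C/s_2$.

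Assign each cell, with its sites $i$, to a link of its star that contains $\Phi(x^i)$. With $\operatorname{dist}$ the path length, put
$$
\psi_z(i)=\cos\big(\tfrac\pi2\min\{1,M\operatorname{dist}(\Phi(x^i),z)\}\big).
$$
This gives (a). For $i\sim j$ we have $g_{ij}\le CM/(Rs_2(x^i))$. This follows from the Lipschitz bound when $Rs_2(x^i)\ge2$, and from $g_{ij}\le\sqrt2$ otherwise.

Now take $a$ uniformly at random. The numbers $R\operatorname{dist}(x^i_k,\mathbb Z)$, $k=1,\dots,d$, are independent and uniform on $\{\frac12,\frac32,\dots,\frac{R-1}2\}$. Hence $\Pr(Rs_2(x^i)\le\sigma)\le C\sigma^2/R^2$ for all $\sigma>0$, and $Rs_2(x^i)\ge1/2$. It follows that
$$
\mathbb E\,(Rs_2(x^i))^{-1}\le C/R,\qquad\mathbb E\,(Rs_2(x^i))^{-2}\le C\Lambda/R^2 .
$$

Inside a cube, the link can change only across $O(M)$ hyperplanes. These are the ones on which the distances to two faces have ratio $2k/M$ for some $0\le k\le M/2$; for $d=1$ they are $O(M)$ points. At most $CMR^{d-1}$ cells of a tile lie next to them. Thus $\mathbb E\,b_j\le Cn(2^{-j}+M/R)$.

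So the three sums in (b) and (c) obey their bounds in expectation. By Markov's inequality, one shift satisfies all three with a larger $C$. □

### 4.3 *Rounding a mixed state on the graph*

Let $\mathcal W=\bigoplus_e\mathcal W_e$ be a finite-dimensional real inner product space, decomposed orthogonally over the links of $\mathbb G_M$. An operator has *link range* $\rho$ if its blocks vanish between links at distance greater than $\rho$. The dimensions of the spaces $\mathcal W_e$ are arbitrary.

**Lemma 4.2.** *There is an absolute integer $K\ge3$ with the following property. Let $Y$ be a real symmetric contraction that is block tridiagonal with $K$ blocks. Then there is a real projector $Q$ that is the identity on the first block, vanishes on the last block, and satisfies $\|[Y,Q]\|\le1/50$.*

*Proof.* Let $\Xi$ equal $(K-k)/(K-1)$ on the $k$th block. Then $\|[\Xi,Y]\|\le2/(K-1)$. For large $K$, Lemma 3.2 gives commuting $\Xi',Y'$ within $\eta=1/1700$ of $\Xi,Y$. Put $Q'=1(\Xi'>1/2)$, so that $\|[Y,Q']\|\le2\eta$.

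Let $F_1$ and $F_K$ project onto the two end blocks, and let $F_0=I-F_1-F_K$. Then
$$
\|Q'F_K\|\le2\|\Xi'F_K\|\le2\eta,\qquad\|(I-Q')F_1\|\le2\|(I-\Xi')F_1\|\le2\eta .
$$
Therefore $Q''=F_1+F_0Q'F_0$ is within $8\eta$ of $Q'$. The projector $Q=1(Q''>1/2)$ is within $16\eta$ of $Q'$ and has the required values on the end blocks. Finally $\|[Y,Q]\|\le34\eta=1/50$. □

The next proposition is the main step. The projector it produces need not be close to $Z$. Instead, a nearby projector is dominated by $Z$, and its complement by $I-Z$. That is enough to control the energy.

**Proposition 4.3.** *Let $0\preceq Z\preceq I$ act on $\mathcal W$ with link range $\rho\ge1$. Suppose that its $r$th largest eigenvalue is within $1/100$ of $1/2$. Let $0<\delta\le1/2$, and let $M$ be an even multiple of $K\rho$ with $M\ge C\rho\log(1/\delta)$. Then there are projectors $P_0$ and $P$ of rank $r$ such that*
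$$
P_0\preceq36Z,\qquad I-P_0\preceq36(I-Z),\qquad\|P-P_0\|_F\le\delta\sqrt{\dim\mathcal W}. \tag{4.1}
$$
*Moreover, the range of $P$ has an orthonormal basis in which each vector is supported in one star or in two adjacent stars.*

*Proof.* *Step 1: a nearby block diagonal matrix.* Put $Y=2Z-I$. Divide each edge into *windows* of $K\rho$ consecutive links. The compression of $Y$ to a window is block tridiagonal in groups of $\rho$ links. Lemma 4.2 splits the space of the window into two orthogonal halves, each containing one end group.

At every node where windows meet, form a *cluster* from the halves that contain the end groups at that node. The clusters decompose $\mathcal W$ orthogonally. Let $Y'$ be the pinching of $Y$ with respect to them.

Blocks of $Y$ between different windows join end groups at a common node, so they lie inside one cluster. Thus $Y-Y'$ is the direct sum, over windows, of the couplings between the two halves. Hence $\|Y-Y'\|\le1/50$.

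*Step 2: opening a gap.* Choose an orthonormal eigenbasis of $Y'$ with each vector in one cluster. Let $S$ equal $+1$ on the eigenvectors of the $r$ largest eigenvalues and $-1$ on the others. Then $S$ has link range $2K\rho$.

The $r$th largest eigenvalue of $Y'$ has modulus at most $1/25$. So each eigenvalue $y$, with its sign $\sigma$ in $S$, satisfies $\sigma y\ge-1/25$. Treating $\sigma y\ge1/2$ and $|y|\le1/2$ separately gives
$$
\sigma y+(1-y^2)^2\ge1/2 .
$$
Thus $Y'+(I-Y'^2)S(I-Y'^2)$ has exactly $r$ positive eigenvalues and none in $(-1/2,1/2)$. It is within $5/50$ of
$$
Y''=Y+(I-Y^2)S(I-Y^2).
$$
Consequently $Y''$ has exactly $r$ positive eigenvalues, and its spectrum lies in $\{0.4\le|y|\le2\}$. Its link range is $(2K+4)\rho$.

Put $P_0=1(Y''>0)$. Since $I-Y^2=4Z(I-Z)$, every vector $x$ satisfies
$$
\|P_0x\|\le\|(I+Y'')x\|\le6\|Zx\|,\qquad\|(I-P_0)x\|\le\|(I-Y'')x\|\le6\|(I-Z)x\| .
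$$
As $Z^2\preceq Z$ and $(I-Z)^2\preceq I-Z$, the first two claims in (4.1) follow.

*Step 3: exact supports.* Let $\xi=(\delta/6)^4$. Choose $k=O(\log(1/\delta))$ with $0.96^k\le\xi$, and put $\tilde P=p_k((Y''+2I)/4)$. By Lemma 3.4,
$$
0\preceq\tilde P\preceq I,\qquad\|\tilde P-P_0\|\le\xi,\qquad\|\tilde P-\tilde P^2\|\le\xi .
$$
The link range of $\tilde P$ is $\rho'=(2k+1)(2K+4)\rho$. We fix the constant in the hypothesis so that $M>4\rho'$.

Write $\tilde P=D+N$, where $D$ is the pinching with respect to the stars. Then $N$ is a direct sum over edges. Each summand lives on the $\rho'$ links on either side of the midpoint of its edge, and maps each side to the other. Hence $N^2$ is block diagonal with respect to the stars.

Pinching $\tilde P^2-\tilde P$ gives $\|D^2+N^2-D\|\le\xi$. Therefore $\|[N^2,D]\|\le2\xi$.

Take $\theta$ uniform in $(0,\sqrt\xi)$ and put $\Pi=1(N^2>\theta)$. In an eigenbasis of $N^2$, with eigenvalues $\alpha_i$,
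$$
\mathbb E\|[\Pi,D]\|_F^2\le\xi^{-1/2}\sum_{i,j}|\alpha_i-\alpha_j|D_{ij}^2\le\xi^{-1/2}\|[N^2,D]\|_F\|D\|_F\le2\sqrt\xi\dim\mathcal W .
$$
Fix a $\theta$ that meets this bound. The projector $\Pi$ commutes with $N$, and $\|(I-\Pi)N\|^2\le\sqrt\xi$. So
$$
\hat P=\Pi\tilde P\Pi+(I-\Pi)D(I-\Pi)\quad\text{satisfies}\quad\|\hat P-\tilde P\|_F^2\le3\sqrt\xi\dim\mathcal W .
$$

The projector $\Pi$ is a direct sum over edges. The supports of different summands are more than $\rho'$ apart, so $\tilde P$ does not couple them. Also, $\Pi$ commutes with the projector onto each star. Thus $\hat P$ is block diagonal, and each block is supported in one star or in two adjacent stars.

Choose an eigenbasis of $\hat P$ adapted to these blocks. Let $P$ project onto the eigenvectors of the $r$ largest eigenvalues. It is a nearest projector of rank $r$ to $\hat P$ in the Frobenius norm. Hence
$$
\|P-P_0\|_F\le2\|\hat P-P_0\|_F\le6\xi^{1/4}\sqrt{\dim\mathcal W}=\delta\sqrt{\dim\mathcal W}. \qquad\square
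$$

## 5. Error and sparsity analysis

Let $H$ be a local Hamiltonian and $1\le r\le n$. We fix the parameters in the following order.

- Put $\varepsilon=\varepsilon_0R^{-d-8}$, where $\varepsilon_0\in(0,1)$ is a small constant chosen in Lemma 5.2.
- Let $m=O(\Lambda)$ be the least integer with $(3/4)^m\le\varepsilon$.
- Let $M=O(\Lambda^2)$ be admissible in Proposition 4.3 for $\rho=2m+1$ and $\delta=R^{-2}$.
- Take $\psi_z$ from Lemma 4.1, $V$ from Lemma 3.3 and $f$ from Lemma 3.4. Then $\deg f=O(\Lambda^2)$.

We regard $\psi_z$ as a diagonal matrix. The sectors decompose $\mathbb R^n$ over the links.

For $\omega\in[-3/2,3/2]$ define
$$
A=H+V-\omega I,\qquad\gamma=f(A),\qquad T=\sum_z\psi_z\gamma\psi_z,\qquad Z=p_m(T).
$$
Then $\|A\|\le3$ and $0\preceq T\preceq I$. At $\omega=-3/2$ we have $T\preceq\varepsilon I$. At $\omega=3/2$ we have $T\succeq(1-\varepsilon)I$. By continuity, we can fix $\omega$ so that the $r$th largest eigenvalue of $T$ is $1/2$. The same then holds for $Z$. The link range of $T$ is one, so that of $Z$ is $2m+1$.

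Write $A=A_+-A_-$ for the decomposition into positive and negative parts. For $0\preceq P\preceq I$ put
$$
\mathcal D(P)=\operatorname{tr}(A_+P)+\operatorname{tr}(A_-(I-P))=\operatorname{tr}(AP)+\operatorname{tr}A_- .
$$
The first expression shows that
$$
P\preceq\kappa P'\ \text{ and }\ I-P\preceq\kappa(I-P')\quad\Longrightarrow\quad\mathcal D(P)\le\kappa\,\mathcal D(P'). \tag{5.1}
$$
The sum of any $r$ eigenvalues of $A$ is at least $-\operatorname{tr}A_-$. So the second expression gives
$$
\Delta(X)\le\mathcal D(XX^T)+nR^{-2}\qquad\text{for all }X\in\mathrm{St}(n,r). \tag{5.2}
$$

For a piece $B$, let $k(B)$ count the eigenvalues of $Z_B=1_BZ1_B$ in $(\varepsilon,1-\varepsilon)$. Let $w_j$ be the sum of $k(B)$ over the level-$j$ pieces.

**Lemma 5.1.** *We have $\mathcal D(Z)\le CnR^{-2}\Lambda^5$. Moreover, $w_j\le C+w_j'$, where $w_j'\ge0$ and $\sum_{j=0}^J2^jw_j'\le Cn\Lambda^6$.*

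*Proof.* Lemma 3.4(a) gives $\mathcal D(\gamma)\le3\varepsilon n$. Since $T_{ij}=\gamma_{ij}(1-g_{ij}^2/2)$, Lemma 4.1(b) gives
$$
\mathcal D(T)-\mathcal D(\gamma)=-\tfrac12\sum_{i\sim j}A_{ij}\gamma_{ij}g_{ij}^2\le CnM^2\Lambda R^{-2}.
$$
By Lemma 3.4(b) and (5.1), $\mathcal D(Z)\le2\mathcal D(T)$. This proves the first claim.

For a set $B$ of sites, let $\partial B$ consist of the sites of $B$ with a neighbour outside $B$. Then $\operatorname{rank}[A,1_B]\le2|\partial B|$. By (3.1) and $\|\gamma\|\le1$,
$$
\|1_{B^c}\gamma1_B\|_F^2\le\operatorname{rank}(1_{B^c}\gamma1_B)\le C\Lambda^2|\partial B|. \tag{5.3}
$$
Apply this to the level sets $\{\psi_z>\theta\}$ and integrate over $\theta\in(0,1)$. For given $i,j$, at most four nodes contribute to $g_{ij}$. We obtain
$$
\sum_{i,j}\gamma_{ij}^2g_{ij}^2\le\sum_z\sum_{i,j}\gamma_{ij}^2|\psi_z(i)-\psi_z(j)|\le C\Lambda^2\sum_{i\sim j}g_{ij}\le Cn\Lambda^4/R .
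$$
Lemma 3.3 gives $\operatorname{tr}(\gamma-\gamma^2)\le\varepsilon n+1+Cn/R$. Therefore
$$
\operatorname{tr}(T-T^2)\le\operatorname{tr}(\gamma-\gamma^2)+\sum_{i,j}\gamma_{ij}^2g_{ij}^2\le1+Cn\Lambda^4/R .
$$
Each eigenvalue of $Z$ in $(\varepsilon,1-\varepsilon)$ comes from an eigenvalue of $T$ in $(1/4,3/4)$. So there are at most $C+Cn\Lambda^4/R$ of them.

Now let $B$ be a piece. It lies in one sector, so at most two of the $\psi_z$ are nonzero on it. By (5.3), $\operatorname{rank}[T,1_B]\le C\Lambda^2|\partial B|$. By (3.1), $\operatorname{rank}(1_{B^c}Z1_B)\le C\Lambda^3|\partial B|$.

Summing over the level-$j$ pieces shows that $Z-\bigoplus_BZ_B$ has rank at most $C\Lambda^3b_j$. Eigenvalue interlacing gives
$$
w_j\le C+Cn\Lambda^4/R+C\Lambda^3b_j .
$$
The second claim now follows from Lemma 4.1(c). □

**Lemma 5.2.** *If $\varepsilon_0$ is small enough, there is an orthogonal decomposition $\mathbb R^n=\mathcal O\oplus\mathcal V\oplus\mathcal W$ with the following properties.*

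(a) *$\mathcal W$ is a direct sum of subspaces supported in single sectors, and $\dim\mathcal W\le w_J$.*

(b) *$\mathcal O$ has an orthonormal basis in which each vector is supported in a piece. For $0\le j<J$, at most $w_j$ of these vectors fail to be supported in a level-$j$ piece.*

(c) *The matrix $Z'=P_{\mathcal O}+P_{\mathcal W}ZP_{\mathcal W}$ satisfies $\|Z-Z'\|\le R^{-2}/100$.*

*Proof.* Put $\alpha_j=2^{(d+3)j+1}\varepsilon$. For every level-$j$ piece $B$ we construct a decomposition $\mathbb R^B=\mathcal O_B\oplus\mathcal V_B\oplus\mathcal W_B$ such that
$$
\|P_{\mathcal O_B}(I-Z)P_{\mathcal O_B}\|\le\alpha_j,\qquad\|P_{\mathcal V_B}ZP_{\mathcal V_B}\|\le\alpha_j,\qquad\dim\mathcal W_B\le k(B). \tag{5.4}
$$
We use the following consequence of the Cauchy–Schwarz inequality. On an orthogonal sum of subspaces, the norm of a positive semidefinite form is at most the sum of its norms on the summands.

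Let $\mathcal O^-$ and $\mathcal V^-$ be the sums of the corresponding spaces over the at most $2^d$ pieces of level $j-1$ in $B$. They satisfy the first two bounds in (5.4) with $\alpha=2^d\alpha_{j-1}$ in place of $\alpha_j$. For $j=0$, take them to be zero and put $\alpha=0$.

Let $\mathcal U$ be the orthogonal complement of $\mathcal O^-\oplus\mathcal V^-$ in $\mathbb R^B$. Let $G$ be the compression of $Z$ to $\mathcal U$. We have
$$
\|P_{\mathcal O^-}ZP_{\mathcal U}\|=\|P_{\mathcal O^-}(I-Z)P_{\mathcal U}\|\le\sqrt\alpha,\qquad\|P_{\mathcal V^-}ZP_{\mathcal U}\|\le\sqrt\alpha .
$$
Hence, on $\mathcal U$,
$$
G-G^2=P_{\mathcal U}(Z_B-Z_B^2)P_{\mathcal U}+P_{\mathcal U}Z(P_{\mathcal O^-}+P_{\mathcal V^-})ZP_{\mathcal U}\preceq P_{\mathcal U}(Z_B-Z_B^2)P_{\mathcal U}+2\alpha I .
$$
So at most $k(B)$ eigenvalues of $G-G^2$ exceed $\varepsilon+2\alpha$.

Put $\tau=2\varepsilon+4\alpha$, which is less than $1/2$ for small $\varepsilon_0$. At most $k(B)$ eigenvalues of $G$ lie in $(\tau,1-\tau)$. Let $\mathcal W_B$ be the span of their eigenvectors. Add the eigenvectors with eigenvalue at least $1-\tau$ to $\mathcal O^-$, and those with eigenvalue at most $\tau$ to $\mathcal V^-$. This defines $\mathcal O_B$ and $\mathcal V_B$. Since $\alpha+\tau\le\alpha_j$, (5.4) holds.

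Let $\mathcal O,\mathcal V,\mathcal W$ be the sums over the level-$J$ pieces, which are the sectors. This gives (a). All basis vectors of $\mathcal O$ added after level $j$ lie in the sum of the spaces $\mathcal W_B$ of level $j$. This gives (b).

The matrix $P_{\mathcal O}(I-Z)P_{\mathcal O}$ is positive semidefinite, and its diagonal blocks over the sectors have norm at most $\alpha_J$. So all its blocks have norm at most $\alpha_J$. It has at most $Cm$ nonzero blocks in each row, so its norm is at most $\beta^2:=Cm\alpha_J$. The same argument applies to $P_{\mathcal V}ZP_{\mathcal V}$. Thus $\|(I-Z)P_{\mathcal O}\|\le\beta$ and $\|ZP_{\mathcal V}\|\le\beta$. Finally,
$$
Z-Z'=(Z-I)P_{\mathcal O}+ZP_{\mathcal V}+(P_{\mathcal O}+P_{\mathcal V})ZP_{\mathcal W}
$$
has norm at most $4\beta$. Since $\beta^2\le C\varepsilon_0R^{-5}\log(1/\varepsilon)$, with $C$ independent of $\varepsilon_0$, a small $\varepsilon_0$ gives (c). □

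**Theorem 5.3.** *Let $H$ be a local Hamiltonian, $1\le r\le n$, and $R\ge2$ a power of two. There is $X\in\mathrm{St}(n,r)$ such that every column has support of diameter less than $2R$, and*
$$
\Delta(X)\le C\,\frac{n\log^5R}{R^2},\qquad\|X\|_0\le CnR^{d-1}\log^6R,\qquad\|X\|_1\le CnR^{\max\{0,\,d/2-1\}}\log^6R .
$$
*The constant $C$ depends only on $d$ and $b$.*

*Proof.* By Lemma 5.2(c), the $r$th largest eigenvalue of $Z'$ is within $1/100$ of $1/2$. The matrix $Z'$ equals $1$ on $\mathcal O$ and $0$ on $\mathcal V$. Therefore $r'=r-\dim\mathcal O$ lies between $1$ and $\dim\mathcal W$. The eigenvalue in question is the $r'$th largest eigenvalue of the compression of $Z$ to $\mathcal W$.

This compression has link range $2m+1$. Apply Proposition 4.3 to it, with rank $r'$ and $\delta=R^{-2}$. Let the columns of $X$ be the basis of $\mathcal O$ together with the basis of the range of $P$. Then $X\in\mathrm{St}(n,r)$, and each column is supported in at most two adjacent tiles.

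By (4.1) and (5.1), $\mathcal D(P_{\mathcal O}+P_0)\le36\,\mathcal D(Z')$. Since $\mathcal D$ is affine and $\|A\|\le3$,
$$
\mathcal D(XX^T)\le36\,\mathcal D(Z')+3\sqrt n\,\|P-P_0\|_F\le36\,\mathcal D(Z)+CnR^{-2}.
$$
Lemma 5.1 and (5.2) now give the bound on $\Delta(X)$.

Columns supported in a level-$0$ piece have at most $b$ nonzero entries. By Lemma 5.2, the other columns fall into groups indexed by $j=0,\dots,J$. Group $j$ has at most $w_j$ columns, each with at most $\min\{n,b2^{(j+1)d}\}$ nonzero entries. The last group is the basis of the range of $P$.

A unit vector with $s$ nonzero entries has $\ell_1$ norm at most $\sqrt s$. So
$$
\|X\|_0\le Cn\Lambda+C\sum_{j=0}^J2^{jd}w_j',\qquad\|X\|_1\le Cn\Lambda+C\sum_{j=0}^J2^{jd/2}w_j' .
$$
Both remaining claims follow from Lemma 5.1 and $2^j\le R$. □

## 6. Test problems

### 6.1 *Test problem 1: a worst-case family*

We take a bundle of $\nu=R^{d-1}$ half-filled wires and scramble them in the middle of their length. The scrambling matrix must send sparse vectors to dense ones, and it must be realizable in $O(R)$ local steps. Index $\mathbb R^\nu$ by $\{1,\dots,R\}^{d-1}$, and put $L=12dR$ and $\kappa=\log^3(2\nu)$.

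**Lemma 6.1.** *There is an orthogonal $\nu\times\nu$ matrix $U$ with the following properties.*

(a) *$U=U_L\cdots U_1$, where each $U_i$ is orthogonal and couples only indices at distance at most one.*

(b) *$|U_{ij}|\le C\kappa\nu^{-1/2}$, and for all $v,v'\in\mathbb R^\nu$,*
$$
|\langle v',Uv\rangle|\le C\kappa\nu^{-1/2}\big(\|v'\|_1\|v\|+\|v'\|\,\|v\|_1\big).
$$

*Proof.* For $d=1$ take $U=1$. Otherwise let $\mathsf F$ be the $(d-1)$-fold tensor power of the normalized Walsh–Hadamard matrix of order $R$. We take $U=\mathsf F\operatorname{diag}(\sigma)\mathsf F$ for suitable signs $\sigma_i$.

The Walsh–Hadamard matrix is a product of $J$ butterfly stages. Stage $i$, for $0\le i<J$, acts within blocks of length $2^{i+1}$. Odd–even transposition sorting makes its pairs adjacent in $2^{i+1}$ rounds of adjacent swaps. We then apply the $2\times2$ blocks and undo the swaps. This takes at most $5R$ rounds in total. So $U$ needs at most $10(d-1)R+1\le L$ factors, and we pad with identities. This proves (a).

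For (b) we use the Rademacher estimate of Rudelson & Vershynin (2008). Let $h_1,\dots,h_\nu\in[-1,1]^\nu$, and let $\sigma_i$ be independent uniform signs. For $1\le k\le\nu$, the estimate states that
$$
\mathbb E\max_{|S|\le k}\Big\|1_S\sum_i\sigma_ih_ih_i^T1_S\Big\|\le C\sqrt k\,\log^2(2\nu)\max_{|S|\le k}\Big\|1_S\sum_ih_ih_i^T1_S\Big\|^{1/2}.
$$
Apply it to the columns of $\sqrt\nu\,\mathsf F$. Divide by $\sqrt k$ and sum over the powers of two $k\le\nu$. This yields signs for which
$$
\|1_SU1_S\|\le C\kappa\sqrt{|S|/\nu}\qquad\text{for every set }S .
$$
The bound on the entries follows at once.

Let $v_i$ keep the entries of $v$ whose rank in decreasing modulus lies in $[2^i,2^{i+1})$. Then $\sum_i2^{i/2}\|v_i\|\le2\|v\|_1$. Decompose $v'$ in the same way, and write
$$
\langle v',Uv\rangle=\sum_i\langle v_i',Uv_{\le i}\rangle+\sum_i\langle v'_{<i},Uv_i\rangle .
$$
The $i$th term of each sum involves at most $3\cdot2^i$ coordinates. The submatrix bound gives (b). □

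**Theorem 6.2.** *Let $R\ge2$ be a power of two, and let $n$ be any multiple of $36dR^d$. There is a local Hamiltonian on $n$ sites, with $b=1$, for which the following holds with $r=n/2$ and $\kappa=\log^3(2R^{d-1})$.*

(a) *If $X\in\mathrm{St}(n,r)$ and $\Delta(X)\le cnR^{-2}$, then some column has support of diameter greater than $R$, and*
$$
\|X\|_0\ge c\,nR^{d-1}\kappa^{-2},\qquad\|X\|_1\ge c\,nR^{d/2-1}\kappa^{-1}.
$$

(b) *If $0\preceq P\preceq I$ and $\operatorname{tr}(HP)-E_r\le cnR^{-2}$, then $\|P\|_0\ge c\,nR^d\kappa^{-2}$.*

*Proof.* Put $N=3L$ and $q=n/(N\nu)$. Let $H_0$ be the $N\times N$ matrix with entries $-1/2$ next to the diagonal and zeros elsewhere. Its eigenvalues are $-\cos(\pi k/(N+1))$, $1\le k\le N$. Half are negative, and all have modulus at least $1/(N+1)$.

Let $\gamma^0=1(H_0<0)$. Consider the index sets
$$
\mathcal I=\{s\le L:s\equiv1\ (\mathrm{mod}\ 4)\},\qquad\mathcal I'=\{s'>2L:s'\equiv2\ (\mathrm{mod}\ 4)\}.
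$$
Each has $L/4$ elements. Summing the products of the sine eigenvectors gives, for $s\in\mathcal I$ and $s'\in\mathcal I'$,
$$
\gamma^0_{s's}=\frac1{2(N+1)}\left(\frac1{\sin\frac{\pi(s'-s)}{2(N+1)}}+\frac1{\sin\frac{\pi(s'+s)}{2(N+1)}}\right)\in\Big[\frac1{N+1},\frac2{N+1}\Big]. \tag{6.1}
$$

Put $W_s=I$ for $s\le L$, $W_{L+i}=U_i\cdots U_1$ for $1\le i\le L$, and $W_s=U$ for $s>2L$. With $W=\bigoplus_sW_s$, let $H$ be the direct sum of $q$ copies of $W(H_0\otimes I)W^T$, placed one after another along the first axis. Its nonzero blocks are $-\frac12W_{s+1}W_s^T$ and their transposes. By Lemma 6.1(a), $H$ is a local Hamiltonian. In each copy, the $(s',s)$ block of $\Gamma=1(H<0)$ equals $\gamma^0_{s's}U$ for $s\in\mathcal I$ and $s'\in\mathcal I'$.

Let $P$ be as in (b); this includes $P=XX^T$ from (a). The lower bound on the moduli of the eigenvalues gives
$$
\|P-\Gamma\|_F^2\le\operatorname{tr}((I-\Gamma)P)+\operatorname{tr}(\Gamma(I-P))\le(N+1)\big(\operatorname{tr}(HP)-E_r\big)\le q\nu/26^2, \tag{6.2}
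$$
provided $c$ is small enough.

Let $y$ and $y'$ be the normalized indicator vectors of $\mathcal I$ and $\mathcal I'$. Let $\Theta$ be the direct sum of $q$ copies of $y'y^T\otimes U$. Then $\|\Theta\|_F^2=q\nu$, and (6.1) gives $\langle\Theta,\Gamma\rangle\ge q\nu/13$. With (6.2),
$$
\langle\Theta,P\rangle\ge q\nu/26 . \tag{6.3}
$$

(a) Here $\langle\Theta,P\rangle=\sum_jx_j^T\Theta x_j$, where $x_j$ are the columns of $X$. Some term is nonzero, so some column has support of diameter greater than $L$.

For a vector $x$, let $x^{(s)}\in\mathbb R^\nu$ be its slices in one copy. Put $v=\sum_sy_sx^{(s)}$ and $v'=\sum_sy'_sx^{(s)}$. Then $x^T\Theta x$ is the sum of $\langle v',Uv\rangle$ over the copies.

The sum of $\|v\|_1+\|v'\|_1$ over the copies is at most $2L^{-1/2}\|x\|_1$. The sum of $\|v\|^2+\|v'\|^2$ equals $\|\Pi x\|^2$ for a fixed projector $\Pi$ of rank $2q\nu$. Lemma 6.1(b) and (6.3) give
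$$
q\nu/26\le C\kappa R^{-d/2}\sum_j\|x_j\|_1\|\Pi x_j\| .
$$
Recall that $q\nu=n/(36dR)$. Using $\|\Pi x_j\|\le1$ gives the bound on $\|X\|_1$. For the bound on $\|X\|_0$, use the Cauchy–Schwarz inequality with $\sum_j\|\Pi x_j\|^2\le2q\nu$ and $\|x_j\|_1^2\le\|x_j\|_0$.

(b) Write $\Theta=\Theta'+\Theta''$, where $\Theta'$ keeps the entries at which $P$ vanishes. By (6.2),
$$
\langle\Theta',\Gamma\rangle=\langle\Theta',\Gamma-P\rangle\le q\nu/26 .
$$
So $\langle\Theta'',\Gamma\rangle\ge q\nu/26$. This inner product has at most $\|P\|_0$ nonzero terms. By (6.1) and Lemma 6.1(b), each is at most $C\kappa^2/(R^2\nu)$. The claim follows. □

For $d=1$ this instance is a union of free chains, and $\kappa$ is a constant. Taking $t$ of order $R^{-2}$, an error $t$ per site requires order $t^{-1/2}$ entries per site in a density matrix. By Theorem 5.3, $O(\log^6(1/t))$ entries per site suffice in $X$.

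### 6.2 *Test problem 2: compressed modes*

Define
$$
S(t)=\sup\ \min\{\|X\|_0/n:\ X\in\mathrm{St}(n,r),\ \Delta(X)\le tn\},\qquad e(\mu)=\sup\ \frac{\min F-E_r}{n}.
$$
Both suprema run over all $n$, all $r$ and all local Hamiltonians with the given $d$ and $b$.

**Corollary 6.3.** *Let $\vartheta=\min\{1,4/(d+2)\}$. For all sufficiently small $t,\mu>0$,*
$$
\frac{c\,t^{-(d-1)/2}}{\log^6(1/t)}\le S(t)\le C\,t^{-(d-1)/2}\log^{3d+3}(1/t),\qquad\frac{c\,\mu^\vartheta}{\log^3(1/\mu)}\le e(\mu)\le C\mu^\vartheta\log^6(1/\mu).
$$
*For every local Hamiltonian, every global minimizer $X^*$ of (1.1) satisfies*
$$
\Delta(X^*)+\mu\|X^*\|_1\le Cn\mu^\vartheta\log^6(1/\mu).
$$

*Proof.* For the upper bound on $S$, use Theorem 5.3 with $R$ a large constant multiple of $t^{-1/2}\log^{5/2}(1/t)$, rounded up to a power of two. For the lower bound, use Theorem 6.2 with the largest power of two $R$ such that $cR^{-2}\ge t$.

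For $e$, take $R$ of order $\mu^{-\vartheta/2}$. Then $R^{-2}$ and $\mu R^{\max\{0,d/2-1\}}$ are both of order $\mu^\vartheta$. Theorem 5.3 gives the upper bound and the claim on $X^*$.

For the lower bound, take the Hamiltonian of Theorem 6.2. If $d\ge2$, every feasible $X$ has either $\Delta(X)>cnR^{-2}$ or $\|X\|_1\ge cnR^{d/2-1}\kappa^{-1}$. If $d=1$, use $\|X\|_1\ge r=n/2$. □

The tests of Deng & Peng (2023) are one-dimensional, with $\|H\|$ large and $r$ much smaller than $n$. In one dimension both effects can be absorbed, for any potential.

**Corollary 6.4.** *Let $H$ be any real symmetric tridiagonal matrix of order $n$, with or without periodic corner entries. For all $1\le r\le n$ and $\mu>0$,*
$$
\min F-E_r\le C\mu\sqrt{nr}\,\log^3\big(2+n\|H\|/\mu\big),
$$
*where $C$ is an absolute constant.*

*Proof.* The case $H=0$ is trivial. Otherwise $H/\|H\|$ is a local Hamiltonian with $d=1$ and $b=2$. Apply Theorem 5.3 with the least power of two $R\ge2+n\|H\|/\mu$. The energy error for $H$ is at most $Cn\|H\|R^{-2}\log^5R\le C\mu$. Also $\|X\|_1\le\sqrt{r\|X\|_0}\le C\sqrt{nr}\log^3R$. □

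This improves the bound $\mu r\sqrt n$ by a factor $\sqrt r$, up to logarithms.

## 7. Conclusions

Sparse and accurate orthonormal modes do not need a spectral gap. For every local Hamiltonian and small $t$, an energy error $t$ per site is attained with supports of diameter $t^{-1/2}$ and with $t^{-(d-1)/2}$ nonzero entries per site, up to logarithms. Neither exponent can be improved over the class. The same construction gives the worst-case order of the optimal value in the CMs problem.

Three questions remain open. The first is to determine the true logarithmic factors. The second is whether the lower bounds for $d\ge2$ hold for Schrödinger operators. The third is whether a practical method, such as a manifold augmented Lagrangian method with a suitable start, can reach these bounds.
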